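# How many minisum problems does ordered median optimization need?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a linear cost plus an ordered median function over a family of $p$-element subsets of an $n$-element set, when the family is accessed through a minisum algorithm. For every fixed weight vector $\lambda\in\mathbb R^p$, convex or not, we prove that the number of minisum problems needed is $n^{\eta(\lambda)}$ up to logarithmic factors, where $\eta(\lambda)$ is an explicit multiple of $1/2$. Fractional exponents occur: for odd $p\ge3$, a linear cost plus the median cost needs $\Theta(n^{p/2})$ problems. The lower bound holds for randomized algorithms, and it persists without the linear cost if $\lambda$ has a long enough stretch of equal nonzero weights. For rational $\lambda$, the Strong Exponential Time Hypothesis extends it to an explicitly given class of feasible sets. We also show that the convex ordered minimum cost flow problem with unrestricted weights is strongly polynomial if and only if linear programming is.

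**Mathematics Subject Classification** 90C27 · 90C60 · 90C35 · 68Q17

## 1 Introduction

An ordered median function sorts the costs of the elements of a solution and multiplies the $j$-th largest by a weight $\lambda_j$. Sums, bottlenecks, $k$-sums, trimmed means and order statistics are all of this form. A natural way to minimize such a function is to solve a sequence of minisum problems over the same feasible set, because one method then serves for paths, matchings, cuts and any other structure with a minisum algorithm.

For the $k$-sum objective of Gupta and Punnen [7], a linear number of minisum problems is enough. This was shown by Punnen and Aneja [17] and, with an additional linear cost, by Bertsimas and Sim [2]. Lee and Kwon [14] roughly halved the number. Gorski and Ruzika [6] minimized a single order statistic, without a linear cost, by bisection over minisum problems. More general ordered objectives were studied by Fernández et al. [5] and, for assignments, by Hastings et al. [8]. Enumeration of thresholds is also the basis of approximation algorithms such as those of Chakrabarty and Swamy [3].

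Our starting point is the work of Puerto, Rodríguez-Chía and Tamir [16], who ask how far this reduction extends to ordered medians. For nonnegative nonincreasing weights with $k_0$ distinct values they use $O(n^{k_0})$ minisum problems [16, Theorem 6.1]. For arbitrary weights they give a formulation and analyze one example, the middle range problem [16, Sect. 6.2]. They give no lower bounds.

We determine the best possible exponent for every weight vector. Cut $\lambda=(\lambda_1,\dots,\lambda_p)$ into maximal nonincreasing runs. Let $\ell_i$ be the length of run $i$, and let $\nu_i$ be the maximum number of disjoint pairs $\{j,j+1\}$ in that run with $\lambda_j>\lambda_{j+1}$. The exponent is

$$
\eta(\lambda)=\min\Big\{\min_i\,(p-\ell_i+\nu_i),\ \ \min_{i\ne i'}\Big(p-\frac{\ell_i+\ell_{i'}}2\Big)\Big\},\tag{1}
$$

where the second term is absent if there is only one run. The first term comes from a refinement of the enumeration in [16]. The second comes from a different algorithm, which chooses between two runs according to how closely the elements of a solution lie in the cost order. Our main result is that every algorithm needs $\Omega(n^{\eta(\lambda)})$ minisum problems, even if it chooses arbitrary real costs adaptively and at random. Table 1 lists some consequences.

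**Table 1** Number of minisum problems for fixed nonconstant weights. A linear cost is present unless stated otherwise. In the middle range problem, $k_1$ is the number of largest costs that are discarded.

| Problem | Bound in [16] | Our results |
|---|---|---|
| Arbitrary weights | None | $n^{\eta(\lambda)}$ up to logarithmic factors |
| Convex, $k_0$ distinct weights | $O(n^{k_0})$ | $\Theta(n^{\nu_1})$, where $\lfloor k_0/2\rfloor\le\nu_1\le k_0-1$ |
| Middle range, $p\ne2k_1+1$ | None | $\Theta(n^{\min\{k_1+1,\,p-k_1\}})$ |
| Middle range, $p=2k_1+1$ | None | $\Theta(n^{p/2})$ |
| Middle range, no linear cost, at least $6(k_1+1)$ costs summed | Stated as $O(n^{k_1})$, see Remark 5.1 | $\Theta(n^{k_1+1})$ |

The closest lower bound known to us is due to Lee, Onn and Weismantel [13]. They show that minimizing an arbitrary function of one linear form over an independence system can take exponentially many linear optimizations. We use their adversary argument, and the second exchange in Lemma 4.2 is modeled on theirs. The underlying notion is that of a hiding set, introduced by Kaibel and Weltge [12] following Jeroslow [11]. The new ingredients are a construction that balances two kinds of exchange for an arbitrary $\lambda$, and the algorithm that matches it.

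The paper has six further sections. Section 2 states the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats problems without a linear cost and explicitly given feasible sets. Section 6 concerns the continuous part of [16, Theorem 6.1], and Sect. 7 lists what remains open.

## 2 A reformulation of the ordered median problem

Let $E=\{1,\dots,n\}$, let $c,d\in\mathbb R^E$, and number the elements so that $d_1\ge\dots\ge d_n$. Let $X$ be a nonempty family of $p$-element subsets of $E$. Writing $S=\{s_1<\dots<s_p\}$, we call $s_j$ the element in *position* $j$. The problem is

$$
\min_{S\in X}f(S),\qquad f(S)=c(S)+\sum_{j=1}^p\lambda_jd_{s_j},\tag{2}
$$

where $c(S)=\sum_{e\in S}c_e$. For $d\ge0$ this is Problem (15) of [16] on the incidence vectors of $X$, since weights after position $p$ multiply zeros. All the hard instances in Sects. 4 and 5 have $d>0$.

An algorithm knows $\lambda$, $c$ and $d$, but it learns about $X$ only through *calls*. A call submits any $w\in\mathbb R^E$ and receives a member of $X$ minimizing $w(S)$, with ties broken arbitrarily. Let $Q(\lambda,n)$ be the least number of calls with which a deterministic algorithm solves (2) for all $c$, $d$ and $X$. Let $Q_0(\lambda,n)$ be the same quantity for $c=0$.

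A call can force some elements and forbid others, by adding large negative or positive numbers to $w$. If any member of $X$ obeys these restrictions, the answer is a best such member.

An index $j<p$ is an *ascent* if $\lambda_j<\lambda_{j+1}$ and a *descent* if $\lambda_j>\lambda_{j+1}$. In the second case $\{j,j+1\}$ is a *descent pair*. The ascents cut $\{1,\dots,p\}$ into the runs $R_1,\dots,R_t$. Thus $\ell_i=|R_i|$, and $\nu_i$ is the maximum number of disjoint descent pairs in $R_i$. A maximal block of $h$ consecutive descents contributes $\lceil h/2\rceil$ to $\nu_i$. It follows that some $\nu_i$ positions of $R_i$ meet all its descent pairs.

Put $u_i=\ell_i-2\nu_i$. Sort the $2t$ numbers $\ell_1,u_1,\dots,\ell_t,u_t$ as $a_1\ge a_2\ge\cdots$, and put $a_3=0$ if $t=1$. Since $u_i\le\ell_i$, formula (1) is equivalent to

$$
\eta=\eta(\lambda)=p-\frac{a_1+a_2}{2}.\tag{3}
$$

If $\lambda$ is constant, one call solves (2). We assume from now on that $\lambda$ is not constant, so that $\eta\ge1$.

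Let $D(R)$ be the set of descents in a run $R$. A vector of thresholds $r\in\mathbb R^{D(R)}$ *fits* $S$ if $d_{s_j}\ge r_j\ge d_{s_{j+1}}$ for all $j\in D(R)$. The next lemma applies the usual representation of a $k$-sum [15, 16] to one run. We write $x^+=\max\{x,0\}$.

**Lemma 2.1** *Suppose that we are given a run $R$, an element for each position outside $R$, and $r\in\mathbb R^{D(R)}$. One call finds a member of $X$ that is at least as good as every $S\in X$ that has the given elements in the given positions and is fitted by $r$.*

*Proof* Let $R=\{a+1,\dots,b\}$, and put $s_0=0$ and $s_{p+1}=n+1$. We may assume that the given elements increase with their positions. Force them, and forbid every other element that is not strictly between $s_a$ and $s_{b+1}$. This leaves exactly the members of $X$ with the given elements in the given positions.

For such a set let $Y=\{s_j:j\in R\}$. Then

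$$
\sum_{j\in R}\lambda_jd_{s_j}=\lambda_b\,d(Y)+\sum_{j\in D(R)}(\lambda_j-\lambda_{j+1})\sum_{h=a+1}^jd_{s_h},
$$

and

$$
\sum_{h=a+1}^jd_{s_h}\le(j-a)r_j+\sum_{e\in Y}(d_e-r_j)^+,\tag{4}
$$

with equality if $r$ fits the set. The coefficients $\lambda_j-\lambda_{j+1}$ are positive. Substituting (4) therefore gives an upper bound on $f$ that is a minisum objective plus a constant and is exact on fitted sets. One call minimizes this bound. □

## 3 The upper bound

Both algorithms in this section apply Lemma 2.1 to a list of inputs and return the best answer.

### 3.1 Linearizing one run

**Theorem 3.1** *For any run $R_i$, let $q=p-\ell_i+\nu_i$. Then $Q(\lambda,n)\le\binom{n-p+q}{q}\le n^q$.*

*Proof* Choose $\nu_i$ positions of $R_i$ that meet all its descent pairs. Enumerate the elements in these positions and in the positions outside $R_i$. The sequence $s_j-j$ is nondecreasing with values in $\{0,\dots,n-p\}$, so there are at most $\binom{n-p+q}q$ possibilities.

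For each $j\in D(R_i)$, one of $s_j,s_{j+1}$ has been enumerated. Take its $d$-value as $r_j$. When the enumerated elements are those of an optimal solution, $r$ fits that solution, and Lemma 2.1 returns an optimum. □

### 3.2 Choosing between two runs

It can be better to let the run depend on the solution that is being sought.

*Example 3.1* Let $p=2k+1$. Suppose that $k$ is the only ascent and that there is exactly one descent $j$, with $j>k$. The median $\lambda=(0,\dots,0,1,0,\dots,0)$ is of this kind. Theorem 3.1 gives $O(n^{k+1})$ calls with either run.

Split $E$ into $O(\sqrt n)$ intervals of $O(\sqrt n)$ elements, and consider an optimal solution.

- If $s_j$ and $s_{j+1}$ lie in the same interval, there are $O(n^{k+1/2})$ possibilities for the elements of the second run. Enumerate them and apply Lemma 2.1 to the first run, which needs no threshold.
- Otherwise, the $d$-value of the last element of some interval is a fitting threshold. Enumerate this threshold and the $k$ elements of the first run, and apply Lemma 2.1 to the second run.

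Carrying out both enumerations solves the problem with $O(n^{p/2})$ calls.

For general weights we use intervals at all scales, as in multidimensional divide-and-conquer [1]. A *box* is a product $B=I_1\times\dots\times I_\ell$ of nonempty integer intervals with $\max I_h<\min I_{h+1}$ for all $h<\ell$.

**Lemma 3.1** *For $\ell\ge1$, the strictly increasing $\ell$-tuples from an interval of $2^L$ integers can be partitioned into boxes with*

$$
\sum_B\sqrt{|B|}\le L^{\ell-1}2^{L\ell/2},
$$

*where $0^0=1$.*

*Proof* For $\ell=1$ take a single box. For $\ell\ge2$ we use induction on $L$. There are no tuples when $L=0$. For $L\ge1$, halve the interval and classify the tuples by the number $h$ of entries in the left half. If $h\in\{0,\ell\}$, use the partition of the relevant half. If $0<h<\ell$, take all products of a box of dimension $h$ from the left half and a box of dimension $\ell-h$ from the right half. The sum is at most

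$$
2^{(L-1)\ell/2}\big[2(L-1)^{\ell-1}+(\ell-1)(L-1)^{\ell-2}\big].
$$

Since $2^{\ell/2}\ge2$, the binomial theorem bounds this by $2^{L\ell/2}L^{\ell-1}$. □

**Theorem 3.2** *For distinct runs $R_i,R_{i'}$, let $q=p-(\ell_i+\ell_{i'})/2$. Then $Q(\lambda,n)\le(2nL^2)^q$, where $L=\lceil\log_2n\rceil$.*

*Proof* Take the partitions of Lemma 3.1 in dimensions $\ell_i$ and $\ell_{i'}$, and restrict their boxes to $E$. A box $I_1\times\dots\times I_\ell$ for a run $\{a+1,\dots,a+\ell\}$ determines the thresholds $r_{a+h}=d_{\max I_h}$. They fit every solution whose elements in that run form a tuple of the box.

Enumerate the elements in the positions outside the two runs, a box $B$ for $R_i$, and a box $B'$ for $R_{i'}$. If $|B|\le|B'|$, place each tuple of $B$ in turn in the positions $R_i$, and apply Lemma 2.1 to $R_{i'}$ with the thresholds of $B'$. If $|B|>|B'|$, interchange the roles of the runs.

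Every member of $X$ satisfies the conditions of Lemma 2.1 in one of these calls, so an optimum is found. Since $\min\{|B|,|B'|\}\le\sqrt{|B|\,|B'|}$, the number of calls is at most

$$
n^{p-\ell_i-\ell_{i'}}\Big(\sum_B\sqrt{|B|}\Big)\Big(\sum_{B'}\sqrt{|B'|}\Big)\le(2n)^qL^{\ell_i+\ell_{i'}-2}.
$$

Finally, $\ell_i+\ell_{i'}\le p\le2q$. □

## 4 The lower bound

### 4.1 Hidden solutions

Let $\chi^S$ denote the incidence vector of $S$. A family $H$ of at least two $p$-sets is *hidden* if it has the following two properties.

1. The function $f$ has a common value $\theta$ on $H$.
2. For all distinct $S,T\in H$ there are $p$-sets $S',T'$ with

$$
\chi^S+\chi^T=\chi^{S'}+\chi^{T'},\qquad f(S')>\theta,\qquad f(T')>\theta.\tag{5}
$$

**Lemma 4.1** *If $H$ is hidden for some $c$ and $d$, every deterministic algorithm makes at least $|H|$ calls on some instance with these costs. A randomized algorithm that succeeds on every instance with probability at least $2/3$ makes at least $|H|/3$ calls in expectation on some such instance.*

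*Proof* Let $X_0$ consist of all $p$-sets with $f>\theta$, and fix a rule for answering calls on $X_0$. Say that $w$ *exposes* $S\in H$ if $w(S)<\min_{Z\in X_0}w(Z)$. By (5), no $w$ exposes two members of $H$.

The unique optimum over $X_0\cup\{S\}$ is $S$. On this family, every call that does not expose $S$ may be answered as on $X_0$. A deterministic algorithm must therefore expose every $S\in H$ when it runs on $X_0$. Otherwise it gives the same output on $X_0$ and on $X_0\cup\{S\}$.

For a randomized algorithm, use the same random choices on both families. The output is $S$ with probability at most $1/3$ on the first and at least $2/3$ on the second. Hence the execution on $X_0$ exposes $S$ with probability at least $1/3$. Summing over $H$ completes the proof. □

### 4.2 The construction

Fix a perfect square $N\ge4$, and put $v=a_3$. We construct a hidden family of size $N^\eta$.

**The ground set.** Partition each run $R_i$ into $\nu_i$ descent pairs and $u_i$ single positions. Call these parts *groups*. Give each group $g$ an integer $z_g$, with $0\le z_g\le1$ for a single position and $0\le z_g\le2$ for a pair. In run $i$ we distribute $\min\{v,\ell_i\}$ units in total, filling the single positions first.

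Each group has its own elements, arranged in *cells*.

- A single position has one cell of $N^{z_g}$ elements. A *choice* is any one of them.
- A pair has $N^{1-z_g/2}$ cells, each with $N^{z_g/2}$ left elements and $N^{z_g/2}$ right elements. A *choice* is a left and a right element of the same cell.

Thus each cell of $g$ offers $N^{z_g}$ choices. A *regular* set consists of one choice from each group.

Call the element of a single position with $z_g=0$ *rigid*. A regular set contains all the rigid elements and

$$
m=p-\sum_i(u_i-v)^+
$$

others. The ground set has $p+m(N-1)$ elements.

We claim that $m\le2\eta$. If $a_1+a_2\le p$, then (3) gives $m\le p\le2\eta$. Otherwise $a_1$ and $a_2$ must be $\ell_i$ and $u_i$ for one run. Then $v\le p-\ell_i$, and so $m\le p-u_i+v\le2p-\ell_i-u_i=2\eta$.

**The costs.** Give the cells distinct values in $(0,1)$, with every cell of an earlier group above every cell of a later group. Let $\delta_e$ be the value of the cell containing $e$. Put $\mu_e=(\lambda_j+\lambda_{j+1})/2$ if $e$ belongs to the pair $\{j,j+1\}$, and $\mu_e=0$ if it belongs to a single position.

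Let $j_1<\dots<j_{t-1}$ be the ascents, and let $\beta_h=(\lambda_{j_h}+\lambda_{j_h+1})/2$. For an element $e$ belonging to run $i$, define

$$
d_e=\delta_e+(t-i)G,\qquad c_e=-\mu_e\delta_e-G\sum_{h=i}^{t-1}\beta_h.\tag{6}
$$

Here $G$ is a positive integer such that $G(\lambda_{j+1}-\lambda_j)>8p\|\lambda\|_\infty$ for every ascent $j$.

Write $\Lambda(k)=\lambda_1+\dots+\lambda_k$, with $\Lambda(0)=0$. Let $n_h(S)$ be the number of elements of $S$ that belong to groups of the first $h$ runs. For every $p$-set $S$,

$$
f(S)=G\sum_{h=1}^{t-1}\big[\Lambda(n_h(S))-\beta_hn_h(S)\big]+\sum_{j=1}^p(\lambda_j-\mu_{s_j})\delta_{s_j}.\tag{7}
$$

The last sum has absolute value at most $2p\|\lambda\|_\infty$.

For a regular set, $n_h(S)=j_h$. Each pair contributes zero to the last sum, and each single position contributes a constant. Hence all regular sets have the same value $\theta$.

An *altered* set is a $p$-set obtained from a regular set in one of two ways:

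(a) replace the right element of a pair by a right element from another cell of that pair;

(b) replace an element by one that belongs to a different run.

**Lemma 4.2** *Every altered set has value greater than $\theta$. If two regular sets $S,T$ use different cells in some group, or differ in at least two runs, then (5) holds with altered sets $S',T'$.*

*Proof* Operation (a) changes no $n_h$. If the pair is $\{j,j+1\}$ and the two cells have values $\delta$ and $\delta'$, the contribution of the pair to (7) rises from zero to

$$
\tfrac12(\lambda_j-\lambda_{j+1})|\delta-\delta'|>0.
$$

Operation (b) changes at least one $n_h$, and it changes each by at most one. Replacing $n_h=j_h$ by $j_h-1$ or by $j_h+1$ increases the corresponding bracket in (7) by $(\lambda_{j_h+1}-\lambda_{j_h})/2$. The first term of (7) therefore rises by more than $4p\|\lambda\|_\infty$, which exceeds any fall in the second.

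If $S$ and $T$ use different cells of a pair, exchange their right elements in that pair. If they differ in runs $i\ne i'$, exchange an element of $S\setminus T$ from run $i$ with an element of $T\setminus S$ from run $i'$. In both cases we obtain two altered sets with the same sum of incidence vectors. □

**Proposition 4.1** *The construction uses $p+m(N-1)\le p+2\eta(N-1)$ elements and has a hidden family of $N^\eta$ regular sets.*

*Proof* We first count the regular sets. A single position has $N^{z_g}$ choices, and a pair has $N^{1+z_g/2}$. In run $i$, exactly $(u_i-v)^+$ single positions have $z_g=0$, and the sum of $2-z_g$ over the pairs is $(\ell_i-v)^+-(u_i-v)^+$. The logarithm to base $N$ of the number of regular sets is therefore

$$
p-\frac12\sum_i\big[(\ell_i-v)^++(u_i-v)^+\big]=p-\frac{(a_1-v)+(a_2-v)}2=\eta+v.
$$

The first equality uses $v=a_3$.

Once the cells are fixed, run $i$ can be filled in $N^{\min\{v,\ell_i\}}$ ways. Label these ways $0,1,2,\dots$ in lexicographic order. Let $H$ consist of the regular sets whose $t$ labels sum to zero modulo $N^v$.

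A longest run has length $a_1\ge v$, so its labels take each residue exactly once. Thus $|H|=N^{\eta+v}/N^v=N^\eta$. Two members of $H$ with the same cells cannot differ in exactly one run, since the labels of a run are distinct modulo $N^v$. By Lemma 4.2, $H$ is hidden. □

**Theorem 4.1** *Let $\lambda\in\mathbb R^p$ be nonconstant, let $\eta=\eta(\lambda)$, and let $n\ge p+6\eta$. Then*

$$
\Big(\frac{n-p}{8\eta}\Big)^{\eta}\ \le\ Q(\lambda,n)\ \le\ \big(2n\lceil\log_2n\rceil^2\big)^{\eta}.
$$

*One third of the lower bound holds for the expected number of calls of randomized algorithms with success probability at least $2/3$. If the first term of (1) attains the minimum, then $Q(\lambda,n)\le n^\eta$.*

*Proof* Take $N=\big\lfloor\sqrt{1+(n-p)/(2\eta)}\big\rfloor^2$. Then $N\ge4$, $N\ge(n-p)/(8\eta)$ and $p+2\eta(N-1)\le n$. Add further elements with arbitrary positive costs until there are $n$. The family of Proposition 4.1 remains hidden, and Lemma 4.1 gives the lower bounds. The upper bounds are Theorems 3.1 and 3.2. □

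### 4.3 Applications

In this subsection the weights are fixed and $n$ tends to infinity.

#### 4.3.1 The convex ordered median problem

If $\lambda$ is nonincreasing, there is one run and $Q(\lambda,n)=\Theta(n^{\nu_1})$. With $k_0$ distinct weights there are $k_0-1$ descents, so $\lfloor k_0/2\rfloor\le\nu_1\le k_0-1$.

If every weight occurs at least twice, the descent pairs are disjoint and $\nu_1=k_0-1$. The bound $O(n^{k_0})$ of [16, Theorem 6.1] can then be improved by exactly one factor of $n$. If the descents are consecutive, the exponent falls to $\lfloor k_0/2\rfloor$.

#### 4.3.2 The middle range problem

Let $\lambda$ consist of $k_1$ zeros, $q$ ones and $k_2$ zeros, with $k_1,q,k_2\ge1$. There are two runs, with $(\ell_1,\nu_1)=(k_1,0)$ and $(\ell_2,\nu_2)=(p-k_1,1)$. Hence

$$
\eta=\min\{k_1+1,\ p-k_1,\ p/2\}.\tag{8}
$$

The last term is strictly smallest only when $p=2k_1+1$, and then Example 3.1 applies. Thus $Q(\lambda,n)=\Theta(n^\eta)$ in every case. Taking $q=1$ gives the complexity of a linear cost plus one interior order statistic.

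#### 4.3.3 Solutions of different cardinalities

**Proposition 4.2** *Let $\lambda_1,\lambda_2,\dots$ be a fixed nonconstant sequence that is eventually constant. Let $a$ be its last ascent, or $0$ if there is none, and let $\nu$ be the maximum number of disjoint descent pairs after position $a$. For $d\ge0$, minimizing $c(S)+\sum_{j\le|S|}\lambda_jd_{s_j}$ over an arbitrary nonempty family of subsets of $E$ takes $\Theta(n^{a+\nu})$ calls in the worst case.*

*Proof* For a sufficiently large fixed $p$, formula (1) gives $\eta(\lambda_1,\dots,\lambda_p)=a+\nu$. Theorem 4.1 then gives the lower bound.

For the upper bound, test each set of at most $a$ elements for feasibility with one call. For larger sets, proceed as in Theorem 3.1 on the last run, regarding each solution as padded with dummy elements of zero cost. We enumerate the first $a$ elements and $\nu$ values from $\{0,d_1,\dots,d_n\}$. The thresholds are nonnegative, so the dummy elements contribute nothing to the sum over $Y$ in (4). Each subproblem is therefore a single call on the original family. □

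## 5 Extensions of the lower bound

### 5.1 The problem without a linear cost

For some weights, (6) already gives $c=0$. For example, $\lambda=(-1,1,-1)$ has $\beta_1=0$ and all $\mu_e=0$. Together with Example 3.1, this gives $Q_0(\lambda,n)=\Theta(n^{3/2})$. In another large class of cases, the ordered median itself can simulate $c$.

**Theorem 5.1** *Let $\lambda$ be fixed and nonconstant. If it has at least $6\eta(\lambda)$ consecutive equal nonzero weights, then $Q_0(\lambda,n)=\Theta(n^{\eta(\lambda)})$.*

*Proof* Let the stretch have $P\ge6\eta$ weights equal to $\alpha\ne0$, and let it lie in run $i$. Every term in (1) other than $p-\ell_i+\nu_i$ is at least $P/2>\eta$. Hence $\eta=p-\ell_i+\nu_i$, and Theorem 3.1 gives the upper bound.

Delete $4\eta$ interior weights of the stretch to obtain $\lambda'$. At least $2\eta\ge2$ weights of the stretch remain. The term of run $i$ in (1) is unchanged, and the other terms are still at least $\eta$. So $\eta(\lambda')=\eta$. Choose $k$ with $\lambda'_k=\lambda'_{k+1}=\alpha$ such that inserting $4\eta$ copies of $\alpha$ after position $k$ restores $\lambda$.

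Apply Sect. 4.2 to $\lambda'$, obtaining $c$, $d$, $f$, $H$ and $m\le2\eta$. Call a set *relevant* if it belongs to $H$ or is one of the sets $S',T'$ that Lemma 4.2 gives for two members of $H$. Each relevant set contains all the rigid elements and exactly $m$ others.

No group contains both $k$ and $k+1$. Let $U$ be the set of elements of the groups in positions $1,\dots,k$. A relevant set $S$ is within one exchange of a regular set, so $u=|S\cap U|$ lies in $\{k-1,k,k+1\}$.

For a large number $K$, form a new instance with weights $\lambda$, no linear cost, and the following $d$-values.

- Increase $d_e$ by $4K$ for $e\in U$, and leave the other values unchanged.
- Give each nonrigid element $e$ two companions. Both have value $K+c_e/(2\alpha)$ if $e\in U$, and $3K+c_e/(2\alpha)$ otherwise.
- Add $4\eta-2m$ filler elements of value $2K$.

The new ground set has $p+3m(N-1)$ elements. Extend each relevant set $S$ to a $p$-set $\hat S$ by adding its companions and all the fillers. This extension preserves the identity in (5).

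If $K$ is large enough, the new elements of $\hat S$ occupy positions $u+1,\dots,u+4\eta$. These positions have weight $\alpha$, and deleting them leaves $\lambda'$. Let $u'$ be the number of nonrigid elements in $S\cap U$. Up to a constant independent of $S$, the new objective value of $\hat S$ is

$$
f(S)+4K\sum_{j\le u}\lambda'_j+\alpha\big[2Ku'+6K(m-u')\big].
$$

For $u\in\{k-1,k,k+1\}$, the sum $\sum_{j\le u}\lambda'_j$ equals $\alpha u$ plus a constant. Also $u-u'$ is constant. The new value is therefore $f(S)$ plus a constant.

Thus $\{\hat S:S\in H\}$ is a hidden family of size $N^\eta$ on $O(N)$ elements. Choosing $N=\Theta(n)$ and applying Lemma 4.1 finishes the proof. □

*Remark 5.1* By (8), the middle range problem with $c=0$ and $q\ge6(k_1+1)$ needs $\Theta(n^{k_1+1})$ calls. In [16, Sect. 6.2.1] the bound is stated as $O((\#D)^{k_1})$ times the cost of a minisum problem, where $\#D\le n$ is the number of distinct costs. That number of calls cannot be achieved for arbitrary feasible sets. The enumeration described there has order $n^{k_1+1}$ when summed over all its thresholds, and Theorem 5.1 shows that this order is optimal.

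### 5.2 Explicitly given feasible sets

An algorithm that can read a description of $X$ is not subject to Lemma 4.1. We show that the exponent is nevertheless optimal under the Strong Exponential Time Hypothesis (SETH) [9]. This hypothesis implies that, for every $\varepsilon>0$, satisfiability of a CNF formula $\varphi$ with $b$ variables cannot be decided in time $2^{(1-\varepsilon)b}|\varphi|^{O(1)}$. Encoding a formula in the hidden solutions of an oracle construction is a known device; see for instance [4]. Below, $O^*$ suppresses factors polynomial in $\log n$ and $|\varphi|$.

**Theorem 5.2** *Fix a nonconstant rational $\lambda$. There is a class of instances of (2), with feasible sets described by CNF formulas $\varphi$, on which the minisum problem takes $O^*(n)$ operations and (2) takes $O^*(n^{\eta+1})$ time. Under SETH, no algorithm solves (2) on this class in $O^*(n^{\eta+1-\varepsilon})$ time for any $\varepsilon>0$.*

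*Proof* After adding a bounded number of unused variables, we may assume that $\varphi$ has $(\eta+1)\log_2N$ variables, where $N\ge4$ is a power of $4$. Use the construction of Sect. 4.2, with the cell values chosen as multiples of $1/(n+1)$. Then $n=\Theta(N)$, and all costs have $O(\log n)$ bits.

A member of $H$ is specified freely by its cells and by the labels of all runs except a fixed longest one. Each of these ranges over a power of two. This identifies $H$ with the assignments to the first $\eta\log_2N$ variables. Let $X_\varphi$ consist of all altered sets, together with the members of $H$ whose assignment extends to a satisfying assignment. Membership of a given $S\in H$ can be tested in $O^*(N)$ time by trying all extensions.

The optimum of (2) over $X_\varphi$ is $\theta$ if and only if $\varphi$ is satisfiable. The instance is built in $O^*(N)$ time, and $\varphi$ has $N^{\eta+1}$ assignments. This proves the lower bound.

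To minimize a linear function $w$, first find a lightest altered set. There are $O(p^2)$ ways to specify the groups affected by the alteration, and once they are specified the groups can be optimized independently. Each group must supply one of the following:

- a choice;
- a left and a right element from different cells;
- a choice with one element removed;
- a choice with one element added.

The first three are found by scanning the lightest elements of each cell. In the fourth, the added element may be taken among the three lightest of the group. All of this takes $O(n)$ operations.

Next find a lightest regular set $T$. Suppose that $S\in H$ is lighter than every altered set. Then $T$ is too, so no two altered sets have incidence vectors summing to $\chi^S+\chi^T$. By Lemma 4.2, $S$ has the same cells as $T$ and differs from it in at most one run. For each run, the condition on the labels leaves at most one such $S$. Test these at most $t$ candidates for membership, and return the lightest feasible set found.

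This solves the minisum problem in $O^*(n)$ operations. The bound for (2) follows from Sect. 3. □

## 6 The convex ordered median problem on flow polytopes

In the continuous problem, $x$ ranges over the flows of a network with supplies and arc bounds. The objective is $cx$ plus the ordered median of the numbers $d_ex_e$, with nonnegative nonincreasing weights. This problem is strongly polynomial when the number $k_0$ of distinct weights is constant [16, Proposition 6.2], and it is a linear program of polynomial size in general [16, Proposition 6.3].

We show that removing the restriction on $k_0$ is equivalent to finding a strongly polynomial algorithm for linear programming, the rational form of Smale's ninth problem [18]. The idea of expressing a linear system through equalities between arc flows is due to Itai [10].

**Theorem 6.1** *Finding $y\in[0,1]^k$ with $Ay\ge b$, or deciding that there is none, reduces in strongly polynomial time to a convex ordered minimum cost flow problem with $k+1$ distinct weights. Consequently, for rational data, the flow problem with unrestricted $k_0$ is strongly polynomial if and only if linear programming is.*

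*Proof* By appending copies of $y_j\ge0$, we may assume that column $j$ has $n_j\ge2$ nonzero entries. Substitute $z_j=y_j+2(k-j)+1$. The system becomes $Az\ge b'$ with $z_j\in I_j$, where $I_1,\dots,I_k$ are disjoint positive intervals in decreasing order.

For each row $i$ create two nodes $s_i$ and $t_i$, with net supplies $b'_i$ and $-b'_i$. For each $a_{ij}\ne0$ create an arc between them, directed from $s_i$ if $a_{ij}>0$ and towards $s_i$ otherwise. Restrict its flow $x_{ij}$ to $|a_{ij}|I_j$, and put

$$
d_{ij}=1/|a_{ij}|,\qquad c_{ij}=-(k-j+1/n_j)\,d_{ij}.
$$

Add a slack arc from $t_i$ to $s_i$ with nonnegative flow and $c=d=0$. With $z_{ij}=d_{ij}x_{ij}\in I_j$, flow conservation says exactly that $\sum_ja_{ij}z_{ij}\ge b'_i$.

In sorted order, the $n_1$ values of column 1 come first, then those of column 2, and so on. The zeros of the slack arcs come last. In the block of column $j$, give the first position weight $k-j+1$ and the others weight $k-j$. Give the remaining positions weight zero. These weights are nonincreasing and take $k+1$ values. The objective is

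$$
\sum_{j=1}^k\Big(\max_iz_{ij}-\frac1{n_j}\sum_iz_{ij}\Big),
$$

where $i$ ranges over the nonzero entries of column $j$. It is nonnegative, and it vanishes exactly when all copies of each variable agree. Thus the flows of value zero correspond to the solutions of the system.

A rational linear program reduces by duality to feasibility problems in nonnegative variables. After denominators are cleared, Cramer's rule bounds the coordinates of a basic solution by a number of polynomial size that can be computed with polynomially many operations. Scaling by this number gives the form above. The converse follows from [16, Proposition 6.3]. □

## 7 Concluding remarks

When a linear cost is present, the exponent of the best reduction to minisum depends only on where consecutive weights rise, fall or stay equal. It is attained by algorithms that fix all their calls in advance, so neither adaptivity nor randomization improves it.

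Three questions remain open. First, when only the second term of (1) attains the minimum, our bounds differ by a power of $\log n$, except in the case of Example 3.1. Second, we have not determined the exponent for every $\lambda$ when $c=0$. It can be smaller than $\eta(\lambda)$, as the algorithm of [6] for one order statistic shows. Third, the feasible sets of Theorem 5.2 are built for the purpose. It would be interesting to know whether a classical family, such as the $s$–$t$ cuts of a directed graph, already forces the exponent $\eta(\lambda)$.
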